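# The Languages of Dynamic Belief Update: Expressivity Results for a Model of Theory of Mind

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Belief Update model of theory of mind, an observer starts from an epistemic model, watches a sequence of actions, and then evaluates a belief statement. We fix the initial model, a finite repertoire of actions and the statement, and we ask which sets of action sequences can be recognized in this way. We show that they are exactly the languages accepted by alternating Turing machines with linear space and linearly many alternations. No padding or encoding is involved: one action is one letter. The modal depth of the preconditions measures the number of alternations per letter. Depth $d\ge1$ suffices for every rate below $d$, and it can be simulated at every rate above $d$. In particular, every context-sensitive language is recognized with two agents, single-pointed S5 models, no postconditions, and preconditions of depth one. We also deduce that either every increase in depth adds new languages, or no increase beyond depth one does.

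## 1 Introduction

Suppose that you are watching a farce. The cast is small, and the same few things keep happening: someone leaves the room, someone listens at the door, someone realizes that he has been found out. When the curtain falls, you can tell whether the count believes that the maid has the letter. Had the scenes come in another order, your answer might have been different. Your theory of mind (ToM) thus sorts sequences of familiar scenes into two classes. How intricate can this classification be?

Van de Pol, van Rooij and Szymanik [15] proposed a model of ToM in which this question can be made precise. Their model, Dynamic Belief Update (DBU), is based on dynamic epistemic logic (DEL). Its input consists of an initial state, a sequence of actions and a formula. They showed that DBU is PSPACE-complete, and they studied which parameters make it tractable. Their reductions design new actions for each instance. Our spectator, by contrast, has one repertoire and one question, and only the story varies.

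> **Story Recognition (informal)**
>
> *Fixed:* An initial situation, finitely many actions, and a belief statement.
>
> *Instance:* A story, that is, a sequence of these actions.
>
> *Question:* Can the story take place, and does the statement hold at its end?

We call the fixed part an *observer*. Each observer defines a formal language, and we determine which languages arise. They are those accepted by alternating machines with linear space and linearly many alternations (Theorem 1). Moreover, the modal depth of the preconditions, which we call the *order* of the observer, corresponds to the number of alternations per letter, up to an arbitrarily small error.

This has several consequences.

- Every context-sensitive language is the language of an observer of order one with two agents, single-pointed S5 models and no postconditions.
- Additional agents, false beliefs, multi-pointed models and postconditions can all be eliminated by raising the order by one.
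- The hierarchy of orders is either strict at every level or collapses to order one.

Höller et al. [10] compare classical and hierarchical planning formalisms by their languages of plans. For DEL, Aucher, Maubert and Pinchinat [2] showed that propositional event models yield regular languages. As far as we know, the corresponding class for modal preconditions has not been studied.

The closest results for modal preconditions concern two decision problems. The first is model checking, which is PSPACE-complete [3, 15], even for two agents and single-pointed S5 models without postconditions [9]. We obtain this hardness with the initial state, the formula and a repertoire of two actions all fixed.

The second is plan existence, which in our terms asks whether the language of an observer is nonempty. Product update can simulate Turing machines and cellular automata [6, 12, 14], and plan existence is undecidable. Achilleos [1] recently proved this for preconditions of depth one without postconditions. Such reductions may choose the plan to suit the computation, and may spend actions on each of its steps. We have no such freedom. The story is prescribed, its end is not announced, and the machine to be simulated may run for exponentially many steps.

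Our proofs use several known ideas. The upper bound follows the correspondence between iterated quantifier blocks and parallel time [11]. The lower bound uses Savitch's recursion [16] and solves a game by repeated elimination, in the spirit of van Benthem [5]. Building a structure and then erasing parts of it, with auxiliary worlds serving as flags, is also the method of [1]. The main new step is to make a single model prepare, in real time, for every possible length and continuation of the story.

Section 2 recalls DEL and alternation. Section 3 defines observers. Section 4 contains the results and their proofs, and Section 5 discusses what they say about the model of ToM.

## 2 Preliminaries

### 2.1 Dynamic Epistemic Logic

We use the definitions of [15]. Over finite sets of agents and propositions, formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_a\varphi .$$
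We write $\hat B_a$ for $\neg B_a\neg$. The *depth* of a formula is the maximal nesting of its operators $B_a$.

**Definition 2.1 (States and actions).** An *epistemic model* $M=(W,R,V)$ has a finite set of worlds, a binary relation $R_a$ for each agent, and a valuation. The formula $B_a\varphi$ holds at a world if $\varphi$ holds at all its $R_a$-successors. A *state* is a model with a nonempty set of designated worlds. It satisfies $\varphi$ if all its designated worlds do.

An *event model* $\mathcal E=(E,Q,\mathit{pre},\mathit{post})$ has a finite set of events and a binary relation $Q_a$ for each agent. Each event has a formula as its precondition and a conjunction of literals as its postcondition. There are *no postconditions* if all of these conjunctions are $\top$. An *action* is an event model with a nonempty set of designated events.

A state or action is *single-pointed* if it has one designated element, and *S5* if all its relations are equivalence relations.

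**Definition 2.2 (Product update).** The worlds of $M\otimes\mathcal E$ are the pairs $(w,e)$ with $M,w\models\mathit{pre}(e)$. Two pairs are related for an agent if both components are, and a pair is designated if both components are. A proposition $p$ holds at $(w,e)$ if $\mathit{post}(e)\models p$, or if $M,w\models p$ and $\mathit{post}(e)\not\models\neg p$. A sequence of actions is *applicable* in a state if some designated world remains after all the updates.

We need the usual reduction axioms (cf. [4]). For an event $e$, let $p^e$ be $\top$, $\bot$ or $p$, according to whether $e$ makes $p$ true, makes it false, or leaves it unchanged. Let $(\cdot)^e$ commute with the Boolean connectives, and put
$$(B_a\psi)^e=\bigwedge_{f:\;eQ_af}B_a(\mathit{pre}(f)\to\psi^f),\qquad \langle e\rangle\psi=\mathit{pre}(e)\wedge\psi^e .$$
By induction, $M,w\models\langle e\rangle\psi$ iff $(w,e)$ is a world of $M\otimes\mathcal E$ that satisfies $\psi$. If all preconditions have depth at most $d$, then
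$$\operatorname{depth}(\langle e\rangle\psi)\le\operatorname{depth}(\psi)+d.\tag{1}$$

### 2.2 Alternating Machines

Each control state of an alternating Turing machine [8] has a *type*, existential or universal. An existential configuration is accepting if some successor is, and a universal one if all successors are. This also covers configurations without successors. An *alternation* is a step that changes the type.

**Definition 2.3 (Alternation rate).** For a real number $\lambda\ge0$, the class $\mathrm{ALT}(\lambda)$ consists of the languages, over arbitrary finite alphabets, accepted by an alternating machine with the following property. On inputs of length $n$, every computation path is finite, uses space $O(n)$, and has at most $\lambda n+O(1)$ alternations. We put $\mathrm{ALT}=\bigcup_\lambda\mathrm{ALT}(\lambda)$.

Finiteness of paths can always be enforced by a step counter. The class CSL of context-sensitive languages equals $\mathrm{NSPACE}(n)$ [13]. Together with the deterministic simulations in [8], this gives
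$$\mathrm{CSL}\subseteq\mathrm{ALT}(0)\subseteq\mathrm{ALT}\subseteq\mathrm{DSPACE}(n^2)\cap\mathrm{DTIME}(2^{O(n)}).$$

### 2.3 Ordered Languages

Without postconditions, an agent can only lose valuations that she considers possible. We will use this to store the state of an automaton that never returns to an earlier state.

**Definition 2.4 (Ordered language).** A deterministic finite automaton is *ordered* if its states are $1,\dots,J$, its initial state is $1$, and $\delta(q,\gamma)\ge q$ for all states $q$ and letters $\gamma$. A language is *ordered* if such an automaton accepts it.

These are the $\mathcal R$-trivial languages [7]. A product of ordered automata is ordered, using the lexicographic order. So ordered languages are closed under Boolean operations, and finitely many of them can be accepted by one ordered automaton with several accepting sets. They are also closed under inverse images of letter-to-letter maps. If $A_i$ and $A'_i$ are sets of letters with $A'_i\cap A_{i-1}=\emptyset$, then
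$$A_0^*\,A'_1\,A_1^*\cdots A'_k\,A_k^*\tag{2}$$
is ordered: take one state for each $A_i^*$, followed by a rejecting sink. In particular, finite languages are ordered.

We identify a tuple of equally long words with one word over the product alphabet, and call its components *tracks*. Thus we can speak of ordered relations. Equality of two tracks is ordered, and so is any Boolean combination of ordered conditions on tracks.

A *bounded machine* has one tape of some length $m\ge1$. It never leaves the tape, and it senses whether its head is on the first or the last cell. We write its configurations as words of length $m$, attaching the control state to the scanned symbol.

The steps made by any set of its instructions form an ordered relation. Indeed, let $D$ be the set of pairs $(\gamma,\gamma)$ with $\gamma$ a tape symbol. The relation is a finite union of languages $UwU'$, where $U$ and $U'$ are $\{\varepsilon\}$ or $DD^*$, and $w$ consists of one or two letters outside $D$. These languages have the form (2).

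Finally, we need *counters*. For constants $T,b\ge0$, take a deterministic bounded machine that sweeps a blank tape $T$ times, idles for $b$ steps, and halts. It runs for exactly $Tm+b$ steps. Let the configuration with $t$ steps remaining represent the number $t$. Then setting a counter to $Tm+b$, decrementing a positive counter, and testing for zero are given by ordered conditions.

## 3 Computational-level Model of a Fixed Observer

**Definition 3.1 (Observer).** An *observer* over a finite nonempty alphabet $\Sigma$ is a triple $\mathcal O=(s_0,(a_\sigma)_{\sigma\in\Sigma},\varphi)$, consisting of a state, one action for each letter, and a formula called the *query*. Its *order* is the maximal depth of a precondition in its actions.

> **Story Recognition for $\mathcal O$ (formal)**
>
> *Instance:* A word $x=x_1\cdots x_n\in\Sigma^*$.
>
> *Question:* Is $a_{x_1},\dots,a_{x_n}$ applicable in $s_0$, and does $s_0\otimes a_{x_1}\otimes\cdots\otimes a_{x_n}\models\varphi$?

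We write $L(\mathcal O)$ for the set of yes-instances. Fixing an observer fixes six of the seven parameters of [15]: the numbers of agents ($a$), events ($e$) and propositions ($p$), the sizes of the preconditions ($c$) and of the query ($f$), and the depth of the query ($o$). Only the number of updates varies. Note that the order of an observer differs from the parameter $o$. It measures how deeply the actions depend on beliefs.

**Definition 3.2 (Plain observer).** An observer is *plain* if

- there are two agents;
- its initial state and its actions are single-pointed and S5;
- there are no postconditions;
- its query has depth at most two; and
- every sequence of its actions is applicable.

We write $\mathrm{DEL}_d$ for the class of languages of observers of order at most $d$, over arbitrary finite alphabets. The class $\mathrm{PLAIN}_d$ is defined likewise for plain observers. We put $\mathrm{DEL}=\bigcup_d\mathrm{DEL}_d$.

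## 4 Expressivity Results

**Theorem 1.** *For every integer $d\ge1$,*
$$\bigcup_{\lambda<d}\mathrm{ALT}(\lambda)\ \subseteq\ \mathrm{PLAIN}_d\ \subseteq\ \mathrm{DEL}_d\ \subseteq\ \bigcap_{\lambda>d}\mathrm{ALT}(\lambda).$$
*In particular, $\mathrm{DEL}=\mathrm{ALT}$.*

The last inclusion is Proposition 2, and the first is Proposition 6.

### 4.1 From Observers to Machines

**Proposition 2.** *If $\lambda>d\ge0$, then $\mathrm{DEL}_d\subseteq\mathrm{ALT}(\lambda)$.*

*Proof.* The machine works backwards through the story, $k$ actions at a time. Each group of $k$ actions will cost at most $dk+3$ alternations, so we fix an integer $k\ge3/(\lambda-d)$.

Let $x$ be an input of length $n$. A *history* of length $t\le n$ is a tuple $(w,e_1,\dots,e_t)$, where $w$ is a world of $s_0$ and $e_i$ is an event of $a_{x_i}$. It is *alive* if it is a world of the model after $t$ updates. Its *status* is its valuation if it is alive, and "dead" otherwise. Let $\mathfrak H_t$ be the first-order structure on all histories of length $t$, with the componentwise accessibility relations and a unary predicate for each status. A history takes space $O(n)$, and accessibility can be checked deterministically.

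Suppose that $h$ extends a history $h'$ of length $t-k$ by events $f_1,\dots,f_k$. Let $\chi_v$ be the conjunction of literals describing a valuation $v$. Then $h$ has status $v$ iff $h'$ is alive and satisfies $\langle f_1\rangle\cdots\langle f_k\rangle\chi_v$. It is dead iff this fails for every $v$.

Translate these conditions into first-order logic, restricting quantifiers to live histories. By (1), each assertion about the status of $h$ becomes a formula about $h'$ in $\mathfrak H_{t-k}$ of quantifier rank at most $dk$. Only finitely many formulas arise, independently of $n$.

A formula of quantifier rank $q$ has a prenex form with at most $q+1$ quantifier blocks. Indeed, a Boolean combination of $\Sigma_q$-formulas is equivalent to a $\Sigma_{q+1}$-formula, and by induction on $q$ every formula of rank $q$ is equivalent to such a combination. We store the required prenex forms in the finite control.

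To verify an asserted status of a history of length $t\ge k$, the machine proceeds as follows.

1. It chooses histories of length $t-k$ for the quantified variables, existentially or universally as the prefix dictates.
2. It existentially guesses a status for each of these histories and for $h'$. It rejects if the quantifier-free part is false under the guesses.
3. It universally selects one guess, erases the other histories, and verifies that guess in the same way.

For $t<k$ it uses a finite table. By induction on $t$, step 3 succeeds exactly when all the guesses are correct. Hence the procedure is correct. It stores a constant number of histories at any time, and it makes at most $(dk+3)n/k+O(1)\le\lambda n+O(1)$ alternations.

Finally, $x\in L(\mathcal O)$ iff some designated history of length $n$ is alive and all live designated histories of length $n$ satisfy $\varphi$. This is a fixed first-order sentence about $\mathfrak H_n$, with an extra predicate "designated" that can be checked deterministically. One more application of steps 1–3 evaluates it, at the cost of $O(1)$ alternations. ∎

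### 4.2 From Machines to Observers

We first describe the idea. Let $K$ be a large constant. During the first $m$ actions, the model grows a game graph whose vertices are words of length $m$. This graph has a starting position for every input of length between $m$ and $Km-1$. The position is winning iff the machine accepts that input.

After $m$ actions the graph is frozen. Each further action performs $d$ rounds of backward induction on it, and advances a pointer to the starting position of the story seen so far. If the story has length $n$ and $m\approx n/K$, then the game lasts for about $\lambda n$ moves, while almost $dn$ rounds are available.

The observer does not know $n$. It therefore freezes a copy of the graph at every step. The query asks whether some copy has finished and found a win.

#### 4.2.1 A Game for the Machine

Let $K\ge3$, and let $I=(\Sigma\cup\{\diamond,\square\})^K$ be the alphabet of columns of height $K$. For $m\ge1$ and $m\le|x|<Km$, write $x\diamond\square\cdots\square$ row by row into a matrix with $K$ rows and $m$ columns. The sequence of its columns is the *encoding* $[x]_m\in I^m$. Its top row is $x_1\cdots x_m$. The set of all encodings is
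$$\mathit{In}=\bigcup_{k=1}^{K-1}\big(\Sigma^{k+1}\square^{K-k-1}\big)^*\,\big(\Sigma^k\diamond\square^{K-k-1}\big)\,\big(\Sigma^k\square^{K-k}\big)^*,$$
where each bracket denotes a set of columns. By (2), this language is ordered.

A *game* is a directed graph. Two players take turns moving along its edges, and a player who cannot move loses. The *height* of a vertex is the supremum of the lengths of the walks that start there. A vertex of finite height is *winning* if it has a losing successor, and *losing* otherwise.

For a relation $C$ on letters, two equally long words $X,Y$ are *$C$-related* if $(X_i,Y_i)\in C$ for all $i$.

**Lemma 3.** *Let $L\in\mathrm{ALT}(\lambda)$ and $K\ge3$. There are an alphabet $\Gamma\supseteq I$, an ordered language $\mathit{Pos}$ with $\mathit{In}\subseteq\mathit{Pos}\subseteq\Gamma^+$, a relation $C\subseteq\Gamma^2$, and a constant $b$ with the following property. In the game on $\mathit{Pos}\cap\Gamma^m$ whose edges are the $C$-related pairs, each encoding $[x]_m$ has height at most $(\lceil\lambda K\rceil+2)m+b$, and it is winning iff $x\in L$.*

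*Proof.* Put $T=\lceil\lambda K\rceil$. Since $|x|<Km$, a bounded machine $\mathsf N$ started on $[x]_m$ can simulate the machine for $L$ on $x$, using a constant number of tracks. Deterministic bookkeeping steps keep the current type. So all paths of $\mathsf N$ are finite and have at most $Tm+b_0$ alternations, for some constant $b_0$. We let $\mathsf N$ start on the first cell in an existential state.

Let $\Theta$ be the alphabet of its configurations, and put $r=|\Theta|$. Write $X\to Y$ for a step that preserves the type and $X\Rightarrow Y$ for an alternation. Both relations are ordered.

Call a reachable configuration *good* if it is existential and accepting, or universal and not accepting. Thus $X$ is good iff it has a good $\to$-successor or a $\Rightarrow$-successor that is not good. As all paths are finite,
$$X\text{ is good}\iff X\to^*Z\Rightarrow Y\ \text{ for some }Z\text{ and some }Y\text{ that is not good.}\tag{3}$$

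We define an auxiliary game. A player proposes $Z$ and $Y$ as in (3). The opponent may continue from $Y$, or may challenge the assertion $X\to^*Z$. In the table, the capital letters $X,Y,Z$, with or without decorations, range over $\Theta^m$, and $t$ and $j$ are counters.

| From | To | Condition |
|---|---|---|
| $[x]_m$ | $\mathrm{Phase}(X,Z,Y,Tm+b_0)$ | $X$ is the initial configuration on $[x]_m$, and $Z\Rightarrow Y$ |
| $\mathrm{Phase}(X,Z,Y,t)$ | $\mathrm{Phase}(Y,Z',Y',t-1)$ | $t>0$ and $Z'\Rightarrow Y'$ |
| $\mathrm{Phase}(X,Z,Y,t)$ | $\mathrm{Claim}(X,Z,m)$ | none |
| $\mathrm{Claim}(X,Z,j)$ | $\mathrm{Split}(X_0,\dots,X_r,j-1)$ | $j>0$, $X_0=X$ and $X_r=Z$ |
| $\mathrm{Split}(X_0,\dots,X_r,j)$ | $\mathrm{Claim}(X_{i-1},X_i,j)$ | $1\le i\le r$ |
| $\mathrm{Claim}(X,Z,0)$ | $\mathrm{End}$ | $X=Z$ or $X\to Z$ |

*Heights.* The position $\mathrm{Claim}(X,Z,j)$ has height at most $2j+1$. Hence $\mathrm{Phase}(X,Z,Y,t)$ has height at most $t+2m+2$, and $[x]_m$ has height at most $(T+2)m+b_0+3$. We put $b=b_0+3$.

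*Winners.* By induction on $j$, the position $\mathrm{Claim}(X,Z,j)$ is winning iff $Z$ can be reached from $X$ in at most $r^j$ steps of $\to$. There are at most $r^m$ configurations, so $\mathrm{Claim}(X,Z,m)$ is winning iff $X\to^*Z$.

Call $\mathrm{Phase}(X,Z,Y,t)$ *honest* if $X\to^*Z$. A dishonest position is winning, by a challenge. At an honest position, a challenge loses. Therefore an honest position, or a starting position, is winning iff it has an honest losing Phase-successor.

Now consider an honest position $\mathrm{Phase}(X,Z,Y,t)$ such that $X$ is reachable and every path from $Y$ has at most $t$ alternations. We show by induction on $t$ that it is winning iff $Y$ is good. If $Y\to^*Z'\Rightarrow Y'$, then $t>0$, and every path from $Y'$ has at most $t-1$ alternations. So the honest Phase-successors correspond exactly to these pairs $(Z',Y')$. By induction, such a successor is losing iff $Y'$ is not good. The assertion now follows from (3).

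The same reasoning shows that $[x]_m$ is winning iff the initial configuration is good, that is, iff $x\in L$.

*Form of the moves.* Write each position as a word of length $m$, with one track for each component and with its kind recorded in every letter. Starting positions remain words over $I$. Let $\Delta\supseteq I$ be the resulting alphabet. By Section 2.3, the table defines an ordered language $\mathit{Moves}\subseteq(\Delta\times\Delta)^+$. Words with ill-formed counters cannot be reached from an encoding, so their moves are irrelevant.

Let $\Gamma$ be the disjoint union of $I$ and $\Delta\times\Delta$, and put $\mathit{Pos}=\mathit{In}\cup\mathit{Moves}$. Let $C$ consist of all pairs $(\alpha,(\alpha,\beta))$ with $\alpha\in I$ and all pairs $((\alpha,\beta),(\beta,\gamma))$.

In the new game, the successors of $[x]_m$ are the auxiliary moves from $[x]_m$. The successors of an auxiliary move $(P,P')$ are the auxiliary moves from $P'$. So $(P,P')$ has the height and the winner of $P'$, and every encoding keeps its height and its winner. ∎

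#### 4.2.2 Graphs as Epistemic Models

Fix a finite set of labels. From now on, a *graph* is a finite set of edges $(X,\ell,Y)$, where $\ell$ is a label and the *tail* $X$ and the *head* $Y$ are words.

A graph $G$ determines an S5 model $M(G)$ for agents $1$ and $2$. Each edge gives two worlds $(X,\ell,Y,i)$, for $i\in\{1,2\}$. In such a world, agent $i$ *sees* $X$ and agent $3-i$ sees $Y$. Two worlds are indistinguishable for an agent iff she sees the same vertex in both. The only proposition true at $(X,\ell,Y,i)$ is $p_{\ell,i}$.

The vertex seen by agent $j$ has an outgoing $\ell$-edge iff $\hat B_jp_{\ell,j}$ holds. It has an incoming $\ell$-edge iff $\hat B_jp_{\ell,3-j}$ holds.

A *test* on an edge is a Boolean combination of statements "the label is $\ell$" and "the tail (head) has an outgoing (incoming) $\ell$-edge". The valuation reveals which agent sees the tail. So every test is expressed, at both worlds of an edge, by a formula of depth at most one whose modal subformulas have the form $\hat B_jp$.

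A *rule* is a triple $(\alpha,\ell,\beta)$, where $\alpha$ and $\beta$ are letters, together with a *condition*. The condition is a formula that always has the same truth value at the two worlds of an edge. A finite nonempty set of rules with distinct triples transforms $G$ into
$$G'=\{(X\alpha,\ell,Y\beta):(X,\ell,Y)\in G\text{ satisfies the condition of a rule }(\alpha,\ell,\beta)\}.$$

**Lemma 4.** *For every such set of rules, with conditions of depth at most $d$, there is an S5 event model $\mathcal E$ without postconditions and with preconditions of depth at most $d$ such that $M(G)\otimes\mathcal E\cong M(G')$ for all $G$.*

*Proof.* Each rule gives two events $(\alpha,\ell,\beta,i)$. In such an event, agent $i$ sees $\alpha$ and the other agent sees $\beta$. Events are indistinguishable for an agent iff she sees the same letter. The precondition is the conjunction of $p_{\ell,i}$ and the condition of the rule. The map
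$$\big((X,\ell,Y,i),(\alpha,\ell,\beta,i)\big)\mapsto(X\alpha,\ell,Y\beta,i)$$
is a bijection that preserves valuations. It preserves and reflects both relations, since $X\alpha=X'\alpha'$ iff $X=X'$ and $\alpha=\alpha'$. ∎

#### 4.2.3 Solving the Game While Reading the Story

Fix an integer $d\ge1$, a number $\lambda<d$, and a language $L\subseteq\Sigma^*$ in $\mathrm{ALT}(\lambda)$. Choose $K\ge3$ with
$$\lceil\lambda K\rceil+2<d(K-1),$$
and take $\Gamma,\mathit{Pos},C,b$ from Lemma 3. For $m=\lfloor(n+1)/K\rfloor+1$ we have $n\le Km-2$, and $m/n$ tends to $1/K$. So there is an $n_0\ge1$ such that, for all $n\ge n_0$, this value of $m$ satisfies
$$m\le n\le Km-2\qquad\text{and}\qquad(\lceil\lambda K\rceil+2)m+b\le d(n-m).\tag{4}$$

Let $\Lambda=\{\mathsf{move},\mathsf{wait},\mathsf{yes}\}\cup\Sigma$. To each $\ell\in\Lambda$ we assign an ordered language $V_\ell\subseteq\Gamma^+$ and a relation $C_\ell\subseteq\Gamma^2$.

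- For $\mathsf{move}$ and $\mathsf{wait}$, we take $\mathit{Pos}$ and $C$.
- For $\mathsf{yes}$, we take the finite language $\{[x]_{|x|}:x\in L,\ 1\le|x|<n_0\}$ and the identity relation.
- For $\sigma\in\Sigma$, we take $\mathit{In}$ and the following relation on columns. In each row, the two entries must form one of the pairs $(\diamond,\sigma)$, $(\square,\diamond)$, $(\square,\square)$, or $(\tau,\tau)$ with $\tau\in\Sigma$.

The graph $G_m$ has an edge $(X,\ell,Y)$ whenever $X,Y\in V_\ell\cap\Gamma^m$ are $C_\ell$-related. Thus it contains two copies of each edge of the game, and loops that mark short accepted inputs.

Its $\sigma$-edges are exactly the edges $([y]_m,\sigma,[y\sigma]_m)$ with $m\le|y|\le Km-2$. Indeed, $C_\sigma$ preserves the letters of $y$, turns $\diamond$ into $\sigma$, and creates no other letter of $\Sigma$.

Call a vertex *current* if it has no incoming edge with a label in $\Sigma$ and has an outgoing $\tau$-edge for every $\tau\in\Sigma$. Call it *settled* if it has no outgoing $\mathsf{wait}$-edge. A *round* simultaneously deletes

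- every $\mathsf{wait}$-edge whose head is settled, and
- every $\mathsf{move}$-edge whose head is settled and has an outgoing $\mathsf{move}$-edge.

To *prune with $\sigma$* is to delete every $\sigma$-edge whose tail is current, and to perform $d$ rounds. These two operations involve disjoint sets of labels. Let $G_m^y$ be the result of pruning $G_m$ with the successive letters of $y$.

**Lemma 5.**

1. *If $m+|y|\le Km-2$, the current vertices of $G_m^y$ are the encodings $[zy]_m$ with $z\in\Sigma^m$. Otherwise there are none.*
2. *A vertex of the game is settled in $G_m^y$ iff its height in the original game is at most $d|y|$. If it is settled, then it has an outgoing $\mathsf{move}$-edge iff it is winning in the original game.*
3. *For each $\sigma$, there is a formula of depth at most $d$ that expresses, in every graph, that an edge survives pruning with $\sigma$.*

*Proof.* For item 1, the edges with labels in $\Sigma$ form a forest. Its roots are the $[z]_m$ with $|z|=m$, and its leaves encode the words of length $Km-1$. Initially, exactly the roots are current.

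When we prune with $\sigma$, a current vertex $[v]_m$ loses its outgoing $\sigma$-edge, so it is never current again. Its child $[v\sigma]_m$ loses its only incoming edge in the forest. This child has not been current before, so it still has all its outgoing edges in the forest. It therefore becomes current, unless it is a leaf. No other vertex is affected.

For item 2, we prove the assertion with $k$ in place of $d|y|$, by induction on the number $k$ of rounds. For $k=0$, the settled vertices are those without successors, and these are losing.

Suppose that the assertion holds up to $k$. During the first $k+1$ rounds, a $\mathsf{wait}$-edge is then deleted iff its head has height at most $k$. A $\mathsf{move}$-edge is deleted iff its head has height at most $k$ and is winning. So a vertex is settled after $k+1$ rounds iff all its successors have height at most $k$. In that case it retains a $\mathsf{move}$-edge iff it has a losing successor.

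For item 3, surviving one round is a test. Let $\theta$ express it. Put $\theta_0=\top$, and let $\theta_{k+1}$ be the conjunction of $\theta_k$ with the result of replacing each $\hat B_jp$ in $\theta$ by $\hat B_j(\theta_k\wedge p)$. Deleting edges from $G$ amounts to restricting $M(G)$ to the remaining worlds. Hence $\theta_k$ expresses survival of $k$ rounds, and its depth is at most $k$. We conjoin $\theta_d$ with the test "the label is not $\sigma$, or the tail is not current". ∎

#### 4.2.4 The Observer

**Proposition 6.** *If $d\ge1$ is an integer and $\lambda<d$, then $\mathrm{ALT}(\lambda)\subseteq\mathrm{PLAIN}_d$.*

*Proof.* We keep the notation of Section 4.2.3. Take one ordered automaton over $\Gamma$, with states $1,\dots,J$ and transition function $\delta$, that accepts each $V_\ell$ with an accepting set $F_\ell$.

We use the labels in $\Lambda$ and the new labels $1,\dots,J,\mathsf{root},\mathsf{ask}$. Vertices are words over $\Gamma$, a disjoint copy $\{\bar\gamma:\gamma\in\Gamma\}$, and two new letters $\#$ and $\ast$. A barred letter marks the moment at which a vertex is frozen.

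A vertex is *open* if it has an outgoing $J$-edge. For an open vertex $X$, let $\mathrm{st}(X)$ be the least $q\in\{1,\dots,J\}$ such that $X$ has an outgoing $q$-edge. The statements $\mathrm{st}(\text{tail})=q$ and $\mathrm{st}(\text{head})=q$ are tests. Statements about $\mathrm{st}$ count as false at vertices that are not open.

*The initial state.* Let $H_\varepsilon$ have the single vertex $\varepsilon$, with one loop for each label. The state $s_0$ is $M(H_\varepsilon)$, with designated world $(\varepsilon,\mathsf{root},\varepsilon,1)$.

*The actions.* We obtain $a_\sigma$ by Lemma 4 from the rules below. Its designated event is $(\ast,\mathsf{root},\ast,1)$.

| | Triple | Range | Condition |
|---|---|---|---|
| R1 | $(\gamma,q,\gamma)$ | $\gamma\in\Gamma$, $1\le q\le J$ | $\delta(\mathrm{st}(\text{tail}),\gamma)\le q$ |
| R2 | $(\gamma,\ell,\gamma')$ | $\ell\in\Lambda$, $(\gamma,\gamma')\in C_\ell$ | the head is open |
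| R3 | $(\bar\gamma,\ell,\bar\gamma')$ | $\ell\in\Lambda$, $(\gamma,\gamma')\in C_\ell$ | $\delta(\mathrm{st}(\text{tail}),\gamma)\in F_\ell$ and $\delta(\mathrm{st}(\text{head}),\gamma')\in F_\ell$ |
| R4 | $(\#,\ell,\#)$ | $\ell\in\Lambda$ | the head is not open, and the edge survives pruning with $\sigma$ |
| R5 | $(\ast,\mathsf{root},\ast)$ | | $\top$ |
| R6 | $(\ast,\mathsf{ask},\gamma)$ and $(\ast,\mathsf{ask},\bar\gamma)$ | $\gamma\in I$ with top entry $\sigma$ | the head is open |
| R7 | $(\ast,\mathsf{ask},\#)$ | | the head is not open |

The condition of R4 has depth at most $d$ by Lemma 5. All other conditions are tests.

*The model after a story.* Let $H_x$ be the graph obtained after $x=x_1\cdots x_n$. For $X\in\Gamma^m$ with $1\le m\le n$, put
$$X^{(n)}=X_1\cdots X_{m-1}\,\bar X_m\,\#^{\,n-m}.$$
We claim that $H_x$ consists of exactly the following edges.

- **(a)** The loops $(X,q,X)$ with $X\in\Gamma^n$ and $\delta(1,X)\le q\le J$.
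- **(b)** The edges $(X,\ell,Y)$ with $\ell\in\Lambda$ and $C_\ell$-related $X,Y\in\Gamma^n$.
- **(c)** For each $1\le m\le n$, a copy of $G_m^{x_{m+1}\cdots x_n}$ in which each vertex $X$ is renamed $X^{(n)}$.
- **(d)** The $\mathsf{root}$-loop at $\ast^n$, and $\mathsf{ask}$-edges from $\ast^n$ to the following vertices: each $X\in I^n$ with top row $x$, and each $X^{(n)}$ where $1\le m\le n$ and $X\in I^m$ has top row $x_1\cdots x_m$.

For $n=0$ this describes $H_\varepsilon$. Assume the claim for $x$, and apply $a_\sigma$. By (a), the open vertices are exactly the words $X\in\Gamma^n$, and $\mathrm{st}(X)=\delta(1,X)$.

Rule R1 gives $X\gamma$ a $q$-loop iff $q\ge\delta(1,X)$ and $q\ge\delta(1,X\gamma)$. Since the automaton is ordered, the second inequality implies the first. This gives (a).

Rules R2 and R3 apply only to the edges in (b). Rule R2 gives the new edges in (b), and R3 gives the copy of $G_{n+1}$.

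Rule R4 applies only to the edges in (c). Pruning inspects only labels in $\Lambda$, and no edge with such a label enters or leaves a copy. So R4 prunes each copy separately with $\sigma$. This completes (c).

Rules R5–R7 give (d), which proves the claim. By R5, every story is applicable, and the designated world after $x$ is $(\ast^n,\mathsf{root},\ast^n,1)$.

*The query.* Let $\eta$ express the following test on the head of an edge:

> It is not open, it is current, and either it has an outgoing $\mathsf{yes}$-edge, or it is settled and has an outgoing $\mathsf{move}$-edge.

Put $\varphi_0=\hat B_1(p_{\mathsf{ask},1}\wedge\eta)$. This formula has depth two. At the designated world it says that some $\mathsf{ask}$-edge passes the test.

Let $n\ge1$, and consider the copy with index $m$. By (d) and item 1 of Lemma 5, it contains a current head of an $\mathsf{ask}$-edge iff $n\le Km-2$. In that case the only such head is the copy of $[x]_m$, because its top row must be $x_1\cdots x_m$. By item 2 of Lemma 5, $\varphi_0$ therefore holds after $x$ iff there is an $m$ with $m\le n\le Km-2$ such that
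$$[x]_m\in V_{\mathsf{yes}},\quad\text{or}\quad[x]_m\text{ has height at most }d(n-m)\text{ and is winning.}$$

Each alternative implies $x\in L$, the second by Lemma 3. Conversely, let $x\in L$. If $n<n_0$, the first alternative holds for $m=n$, and $n\le Kn-2$ because $K\ge3$. If $n\ge n_0$, the second holds by (4) and Lemma 3.

It remains to treat the empty story. There $\varphi_0$ is false, since $\varepsilon$ is open. If $\varepsilon\notin L$, we take $\varphi=\varphi_0$. Otherwise we take $\varphi=\varphi_0\vee\hat B_1p_{J,1}$. The added disjunct says that $\ast^n$ is open, which holds only for $n=0$.

The resulting observer is plain, has order at most $d$, and has language $L$. ∎

This completes the proof of Theorem 1.

### 4.3 Consequences

**Corollary 7.**

1. *Every context-sensitive language belongs to $\mathrm{PLAIN}_1$.*
2. *Every observer of order $d$ has the same language as some plain observer of order at most $d+1$.*
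3. *Some plain observer of order one, with two actions, has a PSPACE-complete language.*

*Proof.* For item 1, use $\mathrm{CSL}\subseteq\mathrm{ALT}(0)$. For item 2, Propositions 2 and 6 give $\mathrm{DEL}_d\subseteq\mathrm{ALT}(d+\frac12)\subseteq\mathrm{PLAIN}_{d+1}$. For item 3, apply item 1 to a binary encoding of the true quantified Boolean formulas, which is decidable in linear space. ∎

For example, item 1 gives a state, a single action and a query such that the query holds after $n$ repetitions of the action iff $n$ is prime.

By item 3, DBU is PSPACE-hard for constant values of all of $a,c,e,f,o,p$ at once. In particular, the case $\{a,c,p\}$, which was left open in [15], is not fixed-parameter tractable unless $\mathrm P=\mathrm{PSPACE}$.

Next we ask whether higher orders recognize more languages. The answer must be the same at every order from one upwards.

**Theorem 8.** *Either $\mathrm{DEL}_1=\mathrm{DEL}$, or $\mathrm{DEL}_d\subsetneq\mathrm{DEL}_{d+1}$ for every $d\ge1$. In the second case, $\mathrm{NL}\ne\mathrm P$.*

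*Proof.* The idea is that equality at one level saves a constant fraction of the alternations. By rescaling the input, this saving can be repeated.

Suppose that $\mathrm{DEL}_d=\mathrm{DEL}_{d+1}$ for some $d\ge1$. Put $\alpha=d+\frac23$ and $\beta=d+\frac13$. Theorem 1 gives
$$\mathrm{ALT}(\alpha)\subseteq\mathrm{DEL}_{d+1}=\mathrm{DEL}_d\subseteq\mathrm{ALT}(\beta).$$
Fix $\rho$ with $\beta/\alpha<\rho<1$. We show that $\mathrm{ALT}(\lambda)\subseteq\mathrm{ALT}(\rho\lambda)$ for all $\lambda>0$.

Choose positive integers $r,s$ with $\lambda/\alpha\le r/s\le\rho\lambda/\beta$. Cut a word $x$ into blocks of $s$ letters, of which the last may be shorter. Write each block as one letter of a new alphabet, followed by $r-1$ padding letters, and call the result $h(x)$. Then $|h(x)|=(r/s)|x|+O(1)$. The map $h$ is injective. Computing it, recognizing its range, and inverting it all take deterministic linear space.

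If $L\in\mathrm{ALT}(\lambda)$, then
$$h(L)\in\mathrm{ALT}(\lambda s/r)\subseteq\mathrm{ALT}(\alpha)\subseteq\mathrm{ALT}(\beta).$$
Hence $L\in\mathrm{ALT}(\beta r/s)\subseteq\mathrm{ALT}(\rho\lambda)$. Repeating this finitely often puts any language of $\mathrm{ALT}$ into $\mathrm{ALT}(\frac12)\subseteq\mathrm{DEL}_1$. So $\mathrm{DEL}=\mathrm{DEL}_1$.

Finally, if $\mathrm{NL}=\mathrm P$, then exponential padding gives $\mathrm{DTIME}(2^{O(n)})\subseteq\mathrm{NSPACE}(n)$. In that case $\mathrm{DEL}\subseteq\mathrm{CSL}\subseteq\mathrm{DEL}_1$. ∎

### 4.4 Limits of the Normal Form

Item 1 of Corollary 7 uses order one, two agents and a query of depth two. None of these numbers can be lowered while keeping the other restrictions. The first item below is due to [2], and the second is the familiar reason for the decidability of single-agent planning (cf. [6]). We include their short proofs to cover our multi-pointed definitions.

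**Proposition 9.**

1. *An observer of order zero has a regular language.*
2. *An observer with one agent, all of whose relations are transitive and Euclidean, has a regular language.*
3. *No single-pointed observer without postconditions, with a query of depth at most one, has the language $\{\sigma^n:n\text{ even}\}$.*

*Proof.* For the first two items, let $k=\max(1,\operatorname{depth}(\varphi))$. The *profile* of a story is the set of formulas of depth at most $k$ that hold at some designated world after it. There are finitely many profiles. A story is accepted iff its profile contains $\top$ and does not contain $\neg\varphi$.

A formula $\psi$ of depth at most $k$ is in the profile of $x\sigma$ iff, for some designated event $e$ of $a_\sigma$, the formula $\langle e\rangle\psi$ holds at some designated world after $x$. In item 1, $\langle e\rangle\psi$ has depth at most $k$ by (1).

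In item 2, all updated models are transitive and Euclidean, so a world has the same successors as each of its successors. Nested belief operators can then be removed by case distinction, and $\langle e\rangle\psi$ is equivalent on these models to a formula of depth at most one.

In both cases, the profile of $x$ and the letter $\sigma$ determine the profile of $x\sigma$. This gives a finite automaton.

For item 3, if some $\sigma^n$ is not applicable, then no longer power is. Otherwise, the designated world keeps its valuation, and for each agent the set of valuations of its successors can only shrink. These sets eventually stabilize. From then on the truth value of the query is constant. ∎

### 4.5 Overview of the Results

| Observers | Languages |
|---|---|
| order zero | only regular languages |
| one agent, KD45 or S5, any order | only regular languages |
| plain, order one | include all context-sensitive languages |
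| order at most $d$, for $d\ge1$, plain or unrestricted | include $\mathrm{ALT}(\lambda)$ for all $\lambda<d$, and lie in $\mathrm{ALT}(\lambda)$ for all $\lambda>d$ |
| any order, plain or unrestricted | exactly $\mathrm{ALT}$ |

## 5 Discussion & Conclusions

We asked which classifications of stories a fixed observer can make in the DBU model. They form a class with an independent description: alternating linear space with linearly many alternations.

One might hope that ToM becomes tractable when life consists of a few familiar kinds of action. Corollary 7 shows that this assumption alone does not suffice, unless $\mathrm P=\mathrm{PSPACE}$. A fixed observer whose preconditions concern only facts is a finite automaton. Once preconditions may mention what either of two agents believes about the facts, fixed observers can recognize all context-sensitive languages. The actions that we construct are large and artificial, so this is a statement about the model, and it makes no claim about human repertoires.

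The results also give the order of ToM a computational meaning. The analysis in [15] found no evidence that the depth of the query is a source of complexity. Our upper bound is consistent with this, since the query is evaluated once and costs a constant number of alternations. The depth of the preconditions is paid for at every action, and Theorem 1 shows that essentially all of it can be put to use.

Three questions remain open. First, we have not determined how $\mathrm{DEL}_d$ compares with $\mathrm{ALT}(d)$ itself. Second, we do not know which alternative of Theorem 8 holds, and a proof of strictness would separate NL from P. Third, the number of events in our actions grows with the machine being simulated. It would be useful to know which languages remain when each action has only a few events, as in formalizations of the false-belief task.
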